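# Rank and Communication in Federated Optimization of Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated empirical risk minimization when the loss $f(x;\theta)$ has rank $r$, i.e., the functions $f(x;\cdot)$ span an $r$-dimensional space known to the server. The $\mathsf{FedLRGD}$ algorithm of Jadbabaie, Makur, and Shah exploits such structure by collecting the clients' gradients at $r$ parameter values fixed in advance. This reconstructs the whole empirical risk, and uses neither interaction nor convexity. We ask whether a server that only wants the minimizer can do with fewer gradients. For quadratic losses, known results show that about $\sqrt r$ are necessary and sufficient. We prove that this saving disappears for general smooth losses. Specifically, we construct an infinitely differentiable, strongly convex loss of rank at most $r$ for which every adaptive randomized server needs $r/\mathrm{polylog}(r)$ epochs, even if clients report derivatives of all orders. Its condition number is quasi-polynomial in $r$, and a polynomial condition number already forces $r^{1-\delta}$ epochs for any fixed $\delta>0$. In contrast, we show that $\tilde O(r^{2/3})$ epochs suffice for convex losses that are polynomial in the parameter, with only logarithmic dependence on the degree and accuracy.

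## I. Introduction

Many learning tasks reduce to the *empirical risk minimization* (ERM) problem

$$\min_{\theta\in\mathbb R^p}F(\theta)\triangleq\frac1n\sum_{i=1}^n f(x^{(i)};\theta),\tag{1}$$

with training data $x^{(1)},\dots,x^{(n)}\in[0,1]^d$ and loss function $f$. In federated learning, the data is divided among $m$ clients, and a server must solve (1) in few epochs of communication. The server does not know the data, but it does know the loss.

Jadbabaie, Makur, and Shah [1] showed how to use this knowledge. If $\nabla_\theta f$ is smooth in the data, it is close to a sum of $r$ products of a function of $x$ and a function of $\theta$. Their Federated Low Rank Gradient Descent ($\mathsf{FedLRGD}$) algorithm has each client evaluate its gradient at $r$ fixed parameter values. After $r$ epochs of communication, the server can approximate $\nabla F$ everywhere and finish on its own.

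This procedure appears wasteful. Each gradient has $p$ coordinates while $F$ has only $r$ unknown coefficients, the query points are not adaptive, and the server needs only the minimizer of $F$. So, *how many epochs does a convex loss of rank $r$ require?*

### A. Related Work

The classical lower bounds for convex optimization [2]–[4] and distributed optimization [5] are stated in terms of dimension, accuracy, and condition number. They do not control the linear dimension of the family of hard functions, except when that family is quadratic.

For quadratic losses, gradients amount to matrix-vector products, and our question is essentially settled. Amsel et al. [6, Corollary 1] recover a matrix from any known $r$-dimensional linear family, to relative error $\alpha$, with $\tilde O(\sqrt{r\log(1/\alpha)})$ products. Sharper bounds hold for special families [7], [8]. Conversely, Braverman et al. [9] show that minimizing a quadratic on $\mathbb R^p$ takes $\tilde\Omega(p)$ gradients, and these quadratics span $O(p^2)$ dimensions. To our knowledge, $\tilde\Omega(\sqrt r)$ and $r$ were the best bounds available for general convex losses of rank $r$.

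### B. Main Contributions

1. We close this gap up to logarithmic factors. Theorem 1 and Corollary 1 show that $r/\mathrm{polylog}(r)$ epochs are necessary for some smooth, strongly convex loss of rank at most $r$. Hence, the number of epochs in $\mathsf{FedLRGD}$ is nearly optimal as a function of rank, among protocols in which clients report gradients.
2. The lower bound holds for all local information about $F$, including Hessians and higher derivatives. It also applies outside federated learning, as an oracle lower bound for minimizing a convex function in a known $r$-dimensional space.
3. We show in Theorem 2 that $\tilde O(r^{2/3})$ epochs suffice for losses that are polynomial in $\theta$. So, polynomial and infinitely differentiable losses have different complexities.

### C. Outline

Section II defines the model, and Section III states and discusses the results. Sections IV and V prove the lower and upper bounds, respectively. Section VI lists the remaining questions.

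## II. Formal Setup

### A. Notational Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $\nabla,\nabla^2$ for derivatives in $\theta$. Constants hidden by $O(\cdot)$ are absolute, including those in exponents, and tildes hide logarithmic factors. An identity holds *near* $\theta$ if it holds on a neighborhood of $\theta$. Two functions have the same *germ* at $\theta$ if they agree near $\theta$. An *$\epsilon$-approximate solution* is a point $\theta$ with $F(\theta)\le\min F+\epsilon$.

### B. Assumptions on Loss Function

All losses are continuously differentiable in $\theta$. A loss is *$\kappa$-conditioned* if $\kappa^{-1}I\preceq\nabla^2f(x;\theta)\preceq I$ for all $x,\theta$.

**Definition 1** (Rank). The *rank* of $f$ is the dimension of $\mathcal V\triangleq\mathrm{span}\{f(x;\cdot):x\in[0,1]^d\}$.

This is the exact form of the structure that smoothness in data produces in [1], where all $p$ partial derivatives are expanded in the same $r$ piecewise monomials of $x$. It is stronger than requiring each partial derivative to have rank $r$ separately. The weaker requirement admits all quadratics on $\mathbb R^{r-1}$, so [9] already gives a nearly linear lower bound for it.

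### C. Gradient Protocols

**Definition 2** (Gradient Protocol). The training data resides at the clients. The server knows $f$, and has unlimited computation and randomness. In each epoch, it broadcasts a point $\theta$, chosen using all earlier replies. Every client returns the value and gradient at $\theta$ of the sum of its own losses. After the last epoch, the server outputs a point.

The weights that clients send in $\mathsf{FedLRGD}$ are known linear transformations of their gradients at $r$ points. So, its communication phase is a non-adaptive gradient protocol. A protocol with $T$ epochs contributes $\phi mT$ to the federated oracle complexity of [1], where $\phi$ is the communication-to-computation ratio.

Some restriction on replies is needed for a lower bound, since a client could otherwise pack its $r$ coefficients into $\lceil r/p\rceil$ vectors. We make no claim about protocols with arbitrary messages or local optimization steps.

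## III. Main Results and Discussion

### A. The Non-Adaptive Baseline

We first record the idea behind $\mathsf{FedLRGD}$ in our setting.

**Proposition 1** (Baseline, cf. [1]). *If $f$ has rank at most $r$, then the gradients of $F$ at some $r$ points, depending only on $f$, determine $F$ up to an additive constant.*

*Proof.* While some non-constant $u\in\mathcal V$ has zero gradient at all chosen points, add a point where $\nabla u\ne0$. Each addition lowers the dimension of the subspace of $\mathcal V$ whose gradients vanish at the chosen points. ∎

### B. Lower Bound for Smooth Losses

The next theorem is our main result.

**Theorem 1** (Lower Bound). *There is an absolute constant $C$ with the following property. Let $B\ge2$ and $q\ge1$ be integers with $d\triangleq B^q\ge C$, and let $\Lambda\triangleq B(q+1)$. Then there exist $p\le d^C$, $\epsilon\ge d^{-Cq^2}$, and an infinitely differentiable loss $f:[0,1]^d\times\mathbb R^p\to\mathbb R$ such that:*

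1. *$f$ has rank at most $d\Lambda^C$, is $\epsilon^{-1}$-conditioned, and is multilinear in $x$.*
2. *For every $x\in\{0,1\}^d$, the minimizer of $f(x;\cdot)$ lies in the unit ball.*
3. *If all training samples equal one uniformly random $x\in\{0,1\}^d$, then every gradient protocol with at most $d/\Lambda^C$ epochs outputs an $\epsilon$-approximate solution with probability at most $2^{-d/2}$. This remains true if each reply is the germ of $F$ at the query point.*

**Corollary 1** (Near-Optimality of the Baseline). *Fix $\delta\in(0,1)$. For all sufficiently large $r$, there are $\kappa$-conditioned losses of rank at most $r$, with $p\le r^{O(1)}$, for which finding a $\kappa^{-1}$-approximate solution with probability $1/2$ requires:*

1. *at least $r/(\log r)^{O(1)}$ epochs, with $\kappa\le\exp(O(\log^3r))$;*
2. *at least $r^{1-\delta}$ epochs, with $\kappa\le r^{O(1/\delta^2)}$.*

*Proof.* For the first part, take $B=2$ and the largest $q$ with $d\Lambda^C\le r$. Then $\Lambda=O(\log r)$ and $d\ge r/(\log r)^{O(1)}$. For the second, take $q=\lceil4C/\delta\rceil$ and the largest $B$ with $d\Lambda^C\le r$. Then $d/\Lambda^C\ge c_\delta\, r^{(q-C)/(q+C)}\ge c_\delta\, r^{1-\delta/2}$ for some $c_\delta>0$. ∎

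Thus, no gradient protocol achieves $r^{1-\delta}\,\mathrm{polylog}(p\kappa/\epsilon)$ epochs in general. Some growth of $\kappa$ and $p$ is unavoidable, since accelerated gradient descent and cutting plane methods use $\tilde O(\sqrt\kappa)$ and $\tilde O(p)$ epochs [2], [3]. Being multilinear in $x$, our loss satisfies the Hölder assumption of [1] for every order $\eta>d$ and every positive Hölder constant.

We outline the proof. The sample $x$ is a leaf of a binary tree, and $\theta$ encodes a distribution on the leaves. The loss penalizes mass on nodes off the path to $x$. It does so in layers with decreasing thresholds and rapidly decreasing weights. Once a layer detects a violation, its strong convexity dominates all later layers. So, each layer needs to be convex only where no earlier layer detects a violation.

In that region, every heavy node is known to be on the path. This lets us test whether a node is on the path by comparing a short fingerprint of one block of $x$, which keeps the rank small. It also lets us switch off all but a few tests at each $\theta$, which makes queries uninformative. The main difficulty is to switch tests off while preserving convexity.

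Several ingredients are familiar. Penalties with dead zones hide information in [4], and exponentially many nearly orthogonal directions are used in [10]. Fingerprinting is standard in communication complexity [11], and our blocks are a base-$B$ variant of those in [12].

### C. Upper Bound for Polynomial Losses

Let $\Theta$ be the closed unit ball of $\mathbb R^p$.

**Theorem 2** (Polynomial Losses). *Suppose $f$ has rank at most $r$, and each $f(x;\cdot)$ is a polynomial of degree at most $\Delta$ that is convex on $\Theta$ and satisfies $|f|\le1$ there, where $\Delta\ge1$. For every $\epsilon\in(0,\frac12]$, a deterministic gradient protocol finds $\theta^*\in\Theta$ with $F(\theta^*)\le\min_\Theta F+\epsilon$ in*

$$O\big(r^{2/3}\log^{1/3}(\Delta r/\epsilon)\big)$$

*epochs.*

The bound depends on neither $p$ nor the condition number. It assumes exact replies and does not bound the server's computation. Up to scaling by a constant, the loss of Theorem 1 meets every hypothesis except polynomiality, so that hypothesis cannot be replaced by infinite differentiability.

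## IV. Analysis of the Lower Bound

We prove Theorem 1 in this section. Throughout, $d$ exceeds a large absolute constant. Note that $\Lambda\ge4$ and $\log_2d+2\le\Lambda\le2d$.

Fix two infinitely differentiable functions on $\mathbb R$. The cutoff $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,0]$, and vanishes on $[1,\infty)$. The ramp $\sigma$ is convex, with $\sigma(t)=0$ for $t\le-1$ and $\sigma(t)=t$ for $t\ge1$. Hence, $0\le\sigma'\le1$ and $\sigma(t)\ge\max\{0,t\}$.

### A. Tree, Fingerprints, and Parameter Space

A *node* is a binary string of length at most $d$, and a *leaf* has length $d$. We write $u\preceq v$ if $u$ is a prefix of $v$, and $v_j$ for the prefix of $v$ of length $j$. Given a leaf $x$, a node is *on-path* if it is a prefix of $x$, and *off-path* otherwise.

For $1\le j\le d$, let $\mathrm{val}(j)$ be the largest $b$ such that $B^b$ divides $j$, and set $\mathrm{val}(0)=q+1$. Let $j^-$ be the largest integer in $[0,j)$ whose valuation exceeds that of $j$. The *block* of $j$ is $\{j^-+1,\dots,j\}$. At most $d/B^b$ indices have valuation $b$, and their blocks are shorter than $B^{b+1}$. So, the block lengths sum to at most $d\Lambda$. For a node $u$, let $\mathrm{val}(u)=\mathrm{val}(|u|)$. If $u$ is not the root, let $u^-$ be its prefix of length $|u|^-$.

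By Hoeffding's inequality and a union bound, for every $\ell\ge1$ and $\nu\in(0,1)$, there are $2^\ell$ normalized sign vectors in dimension $\lceil8\ell/\nu^2\rceil$ whose pairwise inner products are at most $\nu$ in absolute value. We use such codes twice.

First, let $\nu=\Lambda^{-C_1}$, where the absolute constant $C_1$ is chosen in Lemma 3. For each $j$, fix such a code for the binary strings on the block of $j$. For a node $u$ of length $j\ge1$ and a leaf $x$, let $\pi_u(x)\in[-1,1]$ be the inner product of the codewords of $u$ and $x$ on this block. Then

$$\pi_u(x)=1\ \text{ if }u\preceq x,\qquad|\pi_u(x)|\le\nu\ \text{ if }u^-\preceq x\text{ and }u\not\preceq x.\tag{2}$$

The functions $\pi_u$ together span at most $9d\Lambda/\nu^2$ dimensions, and each takes at most $10d/\nu^2$ values.

Second, let $\xi=d^{-6}$. Choose unit vectors $z_v\in\mathbb R^p$, one per node, with $p=d^{O(1)}$ and $|\langle z_u,z_v\rangle|\le\xi/(d+1)$ for $u\ne v$. Define

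$$y_v(\theta)=\langle z_v,\theta\rangle,\qquad\theta_x=\sum_{u\preceq x}z_u,\qquad\mathcal P=\mathrm{conv}\{\theta_x:x\text{ is a leaf}\}.$$

Then $\|\theta_x\|\le d+1$, and $y_v(\theta_x)$ is within $\xi$ of the indicator of $v\preceq x$. With $Z\sim\mathcal N(0,\xi^2I/p)$, let

$$D(\theta)=\frac{\mathbb E[\mathrm{dist}(\theta+Z,\mathcal P)]}{\xi}+\frac{\sqrt{1+\|\theta\|^2}}{2d},\qquad\mathcal U=\{\theta:D(\theta)<7\}.$$

The function $D$ is infinitely differentiable and convex, and its gradient and Hessian are bounded by $d^{O(1)}$ on $\mathbb R^p$. It satisfies $D\le2$ on $\mathcal P$, and $D\ge\mathrm{dist}(\cdot,\mathcal P)/\xi$ by Jensen's inequality. On $\mathcal U$, we therefore have $\|\theta\|\le2d$ and $\nabla^2D\succeq d^{-O(1)}I$.

For each $\theta\in\mathcal U$, fix a distribution $\lambda$ on leaves that represents the nearest point of $\mathcal P$. Let $\lambda_v$ be the mass of the leaves extending $v$. Then

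$$|y_v(\theta)-\lambda_v|\le8\xi\quad\text{for all nodes }v.\tag{3}$$

### B. Construction of the Layers

A *layer* is a pair $(a,b)$ with $1\le a\le3q$ and $0\le b\le q$. We order the $J=3q(q+1)$ layers by increasing $a$, and then by decreasing $b$. Define the constants

$$t_b=6(q+1-b),\quad k=B(t_0+1),\quad U=2k+5,\quad M=2U(q+2)+6,\quad K=37M^2.$$

All are at most $\Lambda^{O(1)}$, and none depends on $\nu$.

Fix a layer, and write $Y_v=B^ay_v$ and $\bar Y_v=B^a\lambda_v$. Since $B^a\le d^3$, (3) gives $|Y_v-\bar Y_v|\le8d^{-3}$ on $\mathcal U$. Thus, on $\mathcal U$, the values $Y_v$ are non-negative, non-increasing along paths, and additive over children, each up to an error of $24d^{-3}$. We use these facts without further comment.

Now fix a node $v$ of valuation $b$ and length $\ell$. Abbreviate $Y_j=Y_{v_j}$ for $0\le j\le\ell$, and set $Y_{\ell+1}=0$. Define seminorms on $\mathbb R^p$ by

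$$N_j(\theta)^2=\sum_{\{i,\dots,i'\}\subseteq\{j,\dots,\ell\}\text{ dyadic}}\big(Y_i(\theta)-Y_{i'+1}(\theta)\big)^2,$$

where a dyadic interval has the form $\{e2^g,\dots,(e+1)2^g-1\}$. At most $\Lambda$ dyadic lengths occur, and every interval is a disjoint union of dyadic intervals with at most two of each length. Hence, for all $h\in\mathbb R^p$ and $j\ge i$,

$$N_j(h)\le N_i(h),\qquad|Y_j(h)|\le\Lambda N_i(h).\tag{4}$$

On $\mathcal U$, the increments over the dyadic intervals of any one length have absolute sum at most $Y_j+1$. So, $N_j\le\Lambda(Y_j+1)$ there.

For $0\le j<\ell$, define convex scores and their smoothed running maximum:

$$Q_j=\sqrt{1+\frac{N_j^2}{\Lambda^2M^2}},\qquad s_j=U(1+\mathrm{val}(j))-Y_j+Q_j,$$

$$S_{-1}=0,\qquad S_j=S_{j-1}+\sigma(s_j-S_{j-1}).$$

Let $P_j=K+S_j^2$ for $0\le j<\ell$, and $P_\ell=0$. For a leaf $x$, set

$$\beta_j=\prod_{i=0}^{j-1}\chi(Y_i-Y_{i+1}-k-1),\qquad c_v(x;\theta)=P_0+\sum_{j=1}^{\ell}\pi_{v_j}(x)\,\beta_j\,(P_j-P_{j-1}).\tag{5}$$

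To interpret (5), suppose $\pi_{v_j}(x)\beta_j$ were the indicator of $v_j\preceq x$. Then $c_v$ would telescope to $0$ for on-path $v$, and to $K+S_i^2$ when $v$ and $x$ separate after $i$ bits.

Finally, let

$$A_v=\sigma\big(Y_v-t_b+\xi\|\theta\|^2\big),\qquad\alpha_v=\prod_{u\succ v:\ \mathrm{val}(u)>b}\chi(Y_u-t_b+5),$$

and define the layer's function by

$$G_{a,b}(x;\theta)=\sum_{v:\ \mathrm{val}(v)=b}\alpha_v\,A_v^2\,c_v(x;\theta).\tag{6}$$

Note that $A_v$ is convex and non-negative. It vanishes near any $\theta\in\mathcal U$ with $Y_v<t_b-2$.

Call an index $j<\ell$ *live* at $\theta$ if $s_j\ge S_{j-1}-1$. If $j$ is not live, then $S_j=S_{j-1}$ near $\theta$. Call a non-root node $u$ a *drop* if $\bar Y_u\le M$ and $\bar Y_{u^-}\ge\bar Y_u+1$.

**Lemma 1** (Scores). *Each $S_j$ is convex. At every $\theta\in\mathcal U$:*

1. *$\max\{0,s_0,\dots,s_j\}\le S_j\le M$.*
2. *If $j$ is live, then $Q_j\le2$ and $|s_j|\le M$. If also $j\ge1$, then $Y_{j^-}\ge Y_j+2k+3$ and $v_j$ is a drop.*
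3. *Every path from the root contains at most $\Lambda(M+1)$ drops.*

*Proof.* The map $(S,s)\mapsto S+\sigma(s-S)$ is convex, non-decreasing in both arguments, and at least $\max\{S,s\}$. This gives convexity and the lower bound in part 1.

Suppose $s_j\ge-1$, as holds for every live $j$. Since $Q_j\le1+(Y_j+1)/M$, we have

$$Y_j+1\le U(q+2)+3+(Y_j+1)/2.$$

Hence, $Y_j+1\le M$, $Q_j\le2$, and $s_j\le M/2$. So, all scores are at most $M-1$. As $M+\sigma(s-M)=M$ for $s\le M-1$, induction gives $S_j\le M$.

If $j\ge1$ is live, then $s_j\ge s_{j^-}-1$. Since $\mathrm{val}(j^-)>\mathrm{val}(j)$, this gives

$$Y_{j^-}-Y_j\ge U-1+Q_{j^-}-Q_j\ge2k+3,$$

which completes part 2.

For part 3, group the drops $u$ of one valuation on the path according to $u^-$. Each group has at most $B$ members, and blocks from different groups are disjoint. If there are $g$ groups, the shallowest drop therefore has $\bar Y_u\ge g-1$. So, $g\le M+1$, and we sum over the $q+1$ valuations. ∎

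We will also need the derivatives of the recursion. With primes on $S_j$ and $s_j$ denoting derivatives along a fixed direction, and $w_j=\sigma'(s_j-S_{j-1})\in[0,1]$,

$$\begin{aligned}S_j'&=(1-w_j)S_{j-1}'+w_js_j',\\ S_j''&=(1-w_j)S_{j-1}''+w_js_j''+\sigma''(s_j-S_{j-1})\,(s_j'-S_{j-1}')^2.\end{aligned}\tag{7}$$

### C. Information in a Query

**Lemma 2** (Few Germs). *For every layer and every $\theta\in\mathcal U$, the functions $G_{a,b}(x;\cdot)$, $x\in\{0,1\}^d$, have at most $\exp(\Lambda^{O(1)})$ distinct germs at $\theta$.*

*Proof.* The function (6) depends on $x$ only through the fingerprints. Call a node $u$ *relevant* if $u=v_j$ for some $v$ and $j\ge1$ whose multiplier $\alpha_vA_v^2\beta_j(P_j-P_{j-1})$ does not vanish near $\theta$. Relevance does not depend on $x$, and the values $\pi_u(x)$ at relevant nodes determine the germ. Each takes at most $10d/\nu^2=\exp(O(\Lambda))$ values. So, it suffices to show that there are $\Lambda^{O(1)}$ relevant nodes.

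Let $u=v_j$ be relevant. The factor $A_v$ forces $Y_v\ge t_b-2$, so $\bar Y_u\ge1$. The factor $\beta_j$ forces $Y_i-Y_{i+1}\le k+2$ for all $i<j$. So, the sibling of every non-root prefix of $u$ has $\bar Y\le k+3$.

Consider the relevant nodes that have no relevant proper descendant. If there are at least two, let $w$ be their longest common prefix. Each child of $w$ is then the sibling of a prefix of a relevant node, so $\bar Y_w\le2k+6$. These nodes have disjoint subtrees, each with $\bar Y\ge1$. Hence, all relevant nodes lie on at most $2k+6$ paths from the root.

Fix one such path. A relevant node $v_j$ with $j<|v|$ has $j$ live, so it is a drop. Lemma 1 bounds the number of these by $\Lambda(M+1)$.

For a relevant node with $j=|v|$, the factor $\alpha_v$ forces $Y\le t_b-4$ on all descendants of valuation greater than $b$. Any node between two such relevant nodes has $Y\ge t_b-3$, and hence has valuation at most $b$. So, all such nodes on the path have the same $v^-$, and there are at most $B$ of them. ∎

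### D. Conditional Convexity of a Layer

We say that layer $(a,b)$ *fires* at $(x,\theta)$ if some off-path node $v$ of valuation $b$ has $B^ay_v(\theta)\ge t_b+1$.

**Lemma 3** (Conditional Convexity). *The following holds if $C_1$ is large enough. Let $\theta\in\mathcal U$, and suppose that no layer before $(a,b)$ fires at $(x,\theta)$. Then $G_{a,b}(x;\theta)\ge0$ and $\nabla^2G_{a,b}(x;\theta)\succeq0$. If $(a,b)$ fires, then $G_{a,b}(x;\theta)\ge1$ and $\nabla^2G_{a,b}(x;\theta)\succeq\xi I$. Moreover, every $G_{a,b}(x;\cdot)$ vanishes near $\theta_x$.*

*Proof.* Since the earlier layers do not fire, every off-path node $u$ satisfies

$$Y_u<k,\qquad\text{and}\qquad Y_u<t_b-5\ \text{ if }\mathrm{val}(u)>b.\tag{8}$$

The first bound comes from the layers $(a-1,\cdot)$, or from $y_u<2$ when $a=1$. The second comes from the layers $(a,b')$ with $b'>b$. We treat each term of (6) separately.

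*Step 1: Simplifying the term.* If $v_{j+1}$ is on-path, then its sibling is off-path, and (8) gives $Y_j-Y_{j+1}<k+1$. The same bound holds if $v_j$ is off-path. In both cases, the factor $\chi(Y_j-Y_{j+1}-k-1)$ equals $1$ near $\theta$.

If $v$ is on-path, then (2) and (5) now give $c_v=P_\ell=0$ near $\theta$. If $Y_v<t_b-2$, then $A_v=0$ near $\theta$. At $\theta_x$, no layer fires and these two cases cover all $v$, which proves the last assertion.

It remains to consider off-path $v$ with $Y_v\ge t_b-2$. Its descendants are off-path, so $\alpha_v=1$ near $\theta$ by (8). Let $i<\ell$ be the length of the longest common prefix of $v$ and $x$, and write $S=S_i$. Near $\theta$,

$$c_v=K+S^2+E,\qquad E=\chi(Y_i-Y_{i+1}-k-1)\sum_{j\in\mathcal J}\pi_{v_j}(x)(P_j-P_{j-1}),\tag{9}$$

where $\mathcal J$ consists of $\ell$ and the indices $j>i$ that are live at $\theta$. Lemma 1 gives $|\mathcal J|\le\Lambda^{O(1)}$.

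For live $j\in\mathcal J$, Lemma 1 also gives $Y_{j^-}\ge k$. For $j=\ell$, we have $Y_{\ell^-}\ge t_b-3$ and $\mathrm{val}(\ell^-)>b$. In both cases, (8) shows that $v_{j^-}$ is on-path. Since $v_j$ is off-path, (2) yields

$$|\pi_{v_j}(x)|\le\nu\quad\text{for all }j\in\mathcal J.\tag{10}$$

Fix a direction $h$, let primes denote derivatives at $\theta$ along $h$, and set

$$W=(S^2)''=2(S')^2+2SS''\ge0.$$

We claim that

$$|E|\le\tfrac12,\qquad|E'|\le\tfrac12\sqrt W,\qquad|E''|\le\tfrac12W.\tag{11}$$

If $Y_i>2k+3$, then $Y_{i+1}<k$ implies that the cutoff in (9) vanishes near $\theta$, and (11) is trivial. So, assume in Steps 2 and 3 that $Y_i\le2k+3$. Then $S\ge s_i\ge3$.

*Step 2: Curvature of $S$.* If $j\le i$ and $w_j>0$, then $j$ is live and $Q_j\le2$. Differentiating $Q_j$ twice and using (4), we get

$$s_j''=Q_j''\ge\frac{N_j(h)^2}{\Lambda^2M^2Q_j^3}\ge\frac{N_i(h)^2}{8\Lambda^2M^2}.$$

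Next, we show that $\prod_{j\le i}(1-w_j)\le\frac12$. This is clear if some $w_j=1$. Otherwise, all arguments $s_j-S_{j-1}$ with $j\le i$ are less than $1$. Convexity gives $\sigma(t)\le2\sigma'(t)$ for $t\le1$, so

$$3\le S=\sum_{j\le i}\sigma(s_j-S_{j-1})\le2\sum_{j\le i}w_j,$$

and the product is at most $e^{-3/2}$. Unrolling (7) now gives

$$S''\ge\frac{N_i(h)^2}{16\Lambda^2M^2}.\tag{12}$$

*Step 3: Bounding the error.* Call a function $g$ *controlled* if, at $\theta$,

$$|g|\le\Lambda^{O(1)},\qquad|g'|\le\Lambda^{O(1)}\sqrt W,\qquad|g''|\le\Lambda^{O(1)}W,$$

with constants independent of $C_1$. The function $S$ is controlled because $3\le S\le M$.

By (12), $N_i(h)^2\le\Lambda^{O(1)}W$. Also, $|Q_j'|\le N_j(h)$ and $0\le Q_j''\le N_j(h)^2$. So, (4) and Lemma 1 show that $Y_i-Y_{i+1}$ is controlled, as is $s_j$ for every live $j>i$.

Now consider $S_j$ for $j>i$. By (7), $S_j'$ is a convex combination of $S'$ and the derivatives of those live scores. The second derivative is unchanged at an index that is not live, and it grows by at most $\Lambda^{O(1)}W$ at each of the $\Lambda^{O(1)}$ live indices. Hence, all $S_j$ with $j\ge i$ are controlled, uniformly in $j$.

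The product and chain rules, together with (9) and (10), now show that $E/\nu$ is controlled. Taking $C_1$ large enough proves (11).

*Step 4: Convexity of the term.* Write $c=c_v$ and $A=A_v$. From (9) and (11),

$$c\ge36M^2,\qquad c''\ge W/2,\qquad|c'|\le3M\sqrt W.$$

Hence, $cc''\ge2(c')^2$. The bracketed quadratic form below is therefore non-negative:

$$(cA^2)''=\big[c''A^2+4c'AA'+2c(A')^2\big]+2cAA''\ge2cAA''\ge0.$$

So, every term of (6) has non-negative value and positive semidefinite Hessian at $\theta$. If the layer fires, some off-path $v$ has $A\ge1$ and $A''\ge2\xi\|h\|^2$. Its term supplies the two stronger bounds. ∎

### E. Proof of Theorem 1

*Proof.* We first show that each $G_{a,b}(x;\cdot)$ and its first two derivatives are bounded by $d^{O(1)}$ on $\mathcal U$. At any such point, at most $2d^3(d+1)$ nodes have $Y_u\ge1$. Near that point, only these nodes contribute non-zero terms to (6), or factors different from $1$ to any $\alpha_v$. So, each $\alpha_v$ and $\beta_j$ is locally a product of $d^{O(1)}$ factors in $[0,1]$, each with derivatives of size $d^{O(1)}$. The scores have first and second derivatives of size $d^{O(1)}$, and by (7), so do the $S_j$. The bound follows.

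Enumerate the layers in order as $G_1,\dots,G_J$. For $\gamma=d^{-C_2}$, with $C_2$ a sufficiently large absolute constant, define

$$G(x;\theta)=\sigma(D(\theta)-4)+\chi(D(\theta)-5)\sum_{l=1}^J\gamma^lG_l(x;\theta).\tag{13}$$

This function is infinitely differentiable in $\theta$, and its Hessian has norm at most some $H=d^{O(1)}$, with $H\ge1$, on all of $\mathbb R^p$. We check convexity in four cases.

- If $D>6$, then $G=D-4$ near $\theta$. So, $\nabla^2G\succeq0$ and $G\ge1$.
- If $5\le D\le6$, the first term of (13) is at least $1$, and its Hessian is at least $d^{-O(1)}I$. The second term and its derivatives are bounded by $\gamma d^{O(1)}$. So, $\nabla^2G\succeq0$ and $G\ge\frac12$.
- If $D<5$ and $l$ is the first layer that fires, then the cutoff equals $1$ near $\theta$, and Lemma 3 applies to layers $1,\dots,l$. The later layers contribute at most $\gamma^{l+1}d^{O(1)}$ to the value and Hessian. So, $\nabla^2G\succeq0$ and $G\ge\gamma^l/2$.
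- If $D<5$ and no layer fires, then Lemma 3 applies to every layer. So, $\nabla^2G\succeq0$.

Thus, $G(x;\cdot)$ is convex. It vanishes near $\theta_x$, so it is non-negative.

If $G(x;\theta)<\gamma^J/2$, then we are in the fourth case. The layers with $a=3q$ and (3) give $\lambda_v\le(6q+7)d^{-3}+8\xi$ for every off-path $v$. Summing over the $d$ siblings of the non-root prefixes of $x$ yields $\lambda_x>\frac12$. Since $\lambda$ depends only on $\theta$,

$$\text{the sets }\{\theta:G(x;\theta)<\gamma^J/2\},\ x\in\{0,1\}^d,\text{ are pairwise disjoint}.\tag{14}$$

Let $R=d+1$ and $\epsilon=\gamma^J/(8HR^2)=d^{-O(q^2)}$. For leaves $x$, set

$$f(x;\theta)=\frac{G(x;R\theta)}{2HR^2}+\frac\epsilon2\|\theta\|^2,$$

and extend $f$ multilinearly to $x\in[0,1]^d$. The extension takes convex combinations of these functions. So, $f$ is $\epsilon^{-1}$-conditioned and the span is unchanged. Since $G$ is affine in the fingerprints $\pi_u(x)$, the rank is at most $1+9d\Lambda/\nu^2=d\Lambda^{O(1)}$. This proves part 1.

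For a leaf $x$, we have $f(x;\theta_x/R)\le\epsilon/2$ and $f(x;\theta)\ge\epsilon\|\theta\|^2/2$. This proves part 2.

Finally, an $\epsilon$-approximate solution $\theta$ for $F=f(x;\cdot)$ satisfies $f(x;\theta)\le3\epsilon/2$, and hence $G(x;R\theta)\le3\gamma^J/8$. By (14), each output is correct for at most one leaf.

Fix the server's randomness. If $R\theta\notin\mathcal U$, the germ of $F$ at $\theta$ does not depend on $x$. Otherwise, Lemma 2 applied to all $J\le\Lambda^{O(1)}$ layers leaves at most $\exp(\Lambda^{O(1)})$ possible germs. So, a protocol with $T$ epochs has at most $\exp(T\Lambda^{O(1)})$ possible outputs. For $T\le d/\Lambda^C$ with $C$ large, this is at most $2^{d/2}$. Averaging over $x$ and the server's randomness proves part 3. ∎

## V. Analysis of Polynomial Losses

We prove Theorem 2 in this section, whose notation is independent of Section IV. For a space $\mathcal W$ of functions, let $E_\theta(\mathcal W)=\{\nabla u(\theta):u\in\mathcal W\}$.

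The protocol first makes queries that each determine many coefficients of $F$. When none remains, it exploits the fact that all the spaces $E_\theta$ are small. A related dichotomy between informative and uninformative queries is used for matrices in [6].

In the next two lemmata, $k\ge1$, and $\mathcal W$ is a space of real polynomials of degree at most $\Delta$, with $\dim\mathcal W\le r$ and $\dim E_\theta(\mathcal W)\le k$ for all $\theta\in\Theta$. We write $\mathcal L=\log(\Delta r/\epsilon)$.

**Lemma 4** (Few Candidates). *There is a set $\mathcal C\subseteq\Theta$ with $\log|\mathcal C|=O(k\mathcal L)$ and the following property. For every $\theta\in\Theta$, some $c\in\mathcal C$ satisfies $|u(\theta)-u(c)|\le\epsilon\max_\Theta|u|$ for all $u\in\mathcal W$.*

*Proof.* By Auerbach's lemma, $\mathcal W$ has a basis $u_1,\dots,u_{r'}$ with $\max_\Theta|u_i|=1$, in which the coefficients of any $u$ are bounded by $\max_\Theta|u|$. Let $\Psi=(u_1,\dots,u_{r'})$. Take a maximal set $\mathcal C\subseteq\Theta$ whose images under $\Psi$ have pairwise $\ell^\infty$-distances greater than $\epsilon/r$. It has the required approximation property, so it remains to bound its size.

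The minors of order $k+1$ of the Jacobian of $\Psi$ vanish on $\Theta$, and hence on $\mathbb C^p$. Let $k'\le k$ be the maximal rank of this Jacobian on $\mathbb C^p$. If $k'=0$, then $|\mathcal C|=1$. Otherwise, choose an affine map $L:\mathbb C^{k'}\to\mathbb C^p$ such that $\Psi\circ L$ has Jacobian rank $k'$ somewhere.

The Euclidean closure of the image of a complex polynomial map is an irreducible variety, whose dimension is the maximal rank of the Jacobian (see, e.g., [13]). The closures of the images of $\Psi\circ L$ and $\Psi$ are thus nested irreducible varieties of equal dimension, so they coincide. Hence, there are points $\zeta_c\in\mathbb C^{k'}$, $c\in\mathcal C$, for which the vectors $\mathrm{Re}\,\Psi(L(\zeta_c))$ lie in $(-2,2)^{r'}$ and still have pairwise distances greater than $\epsilon/r$.

These points give distinct sign vectors to the real polynomials

$$\zeta\mapsto\mathrm{Re}\,u_i(L(\zeta))-j\epsilon/r,\qquad i\le r',\ j\in\mathbb Z,\ |j|\le2r/\epsilon,$$

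on $\mathbb C^{k'}\cong\mathbb R^{2k'}$. Any $N$ polynomials of degree at most $\Delta$ in $t$ real variables, with $N\ge t\ge2$, have at most $(50\Delta N/t)^t$ sign vectors [14, Theorem 6.2.1]. Taking $t=2k'$ and $N\le5r^2/\epsilon$ proves the lemma. ∎

Cutting at centerpoints is a known method for convex minimization [15]. The next lemma makes its depth depend on $k$ instead of $p$, even though $E_\theta(\mathcal W)$ varies with $\theta$.

**Lemma 5** (Deep Query). *For every finite non-empty $\mathcal C\subseteq\Theta$, there is $\theta\in\Theta$ such that, for all $u\in\mathcal W$,*

$$\big|\{c\in\mathcal C:\langle\nabla u(\theta),c-\theta\rangle\ge0\}\big|\ge\frac{|\mathcal C|}{k+1}.$$

*Proof.* Let $\tau(g)$ be the $\lceil|\mathcal C|/(k+1)\rceil$-th largest of the numbers $\langle g,c\rangle$, $c\in\mathcal C$. This is a continuous function of $g$. Define

$$\mathcal Z(\theta)=\{z\in\Theta:\langle\nabla u(\theta),z\rangle\le\tau(\nabla u(\theta))\text{ for all }u\in\mathcal W\}.$$

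This correspondence has convex values and a closed graph.

To see that its values are non-empty, project $\mathcal C$ orthogonally onto $E_\theta(\mathcal W)$, keeping multiplicities. By the centerpoint theorem [14, Section 1.4], the convex hull of the projections contains a point such that every closed halfspace containing it has at least $|\mathcal C|/(k+1)$ of them. Any preimage of this point in $\mathrm{conv}(\mathcal C)$ belongs to $\mathcal Z(\theta)$.

Kakutani's fixed point theorem now gives $\theta\in\mathcal Z(\theta)$, as required. ∎

*Proof of Theorem 2.* If $\mathcal L>r$, Proposition 1 suffices. Otherwise, let $k=\lceil(r/\mathcal L)^{1/3}\rceil$ and run the following protocol.

> **Algorithm 1** (Gradient protocol for polynomial losses)
>
> 1. Set $\mathcal K=\mathcal V$.
> 2. While some $\theta\in\Theta$ has $\dim E_\theta(\mathcal K)\ge k$, query it and replace $\mathcal K$ by $\{u\in\mathcal K:\nabla u(\theta)=0\}$.
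> 3. Choose $F_0\in\mathcal V$ that matches all observed gradients of $F$. Set $\mathcal W=\mathrm{span}\{F_0\}+\mathcal K$, and take $\mathcal C$ from Lemma 4.
> 4. While $\mathcal C$ is non-empty, query the point $\theta$ from Lemma 5, and delete every $c\in\mathcal C$ with $\langle\nabla F(\theta),c-\theta\rangle\ge0$.
> 5. Output the queried point with the smallest value of $F$.

Each query in Step 2 lowers $\dim\mathcal K$ by at least $k$, so this step takes at most $r/k$ epochs. Afterwards, $F-F_0\in\mathcal K$ and $\dim E_\theta(\mathcal K)\le k-1$ on $\Theta$. Hence, $F\in\mathcal W$, and both lemmata apply.

Each query in Step 4 deletes at least a $1/(k+1)$ fraction of the remaining candidates. So, this step takes $O(k^2\mathcal L)$ epochs. By convexity, a candidate $c$ deleted at $\theta$ has $F(c)\ge F(\theta)$. The output is therefore at least as good as every initial candidate, and Lemma 4 shows that one of these is within $\epsilon$ of the minimum.

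The total number of epochs is $O(r/k+k^2\mathcal L)=O(r^{2/3}\mathcal L^{1/3})$. ∎

## VI. Conclusion

For smooth, strongly convex losses of rank $r$, finding the minimizer from gradient reports can take nearly as many epochs as reconstructing the entire empirical risk. Interaction, randomization, and higher derivatives do not change this, so the $r$ epochs of $\mathsf{FedLRGD}$ are nearly optimal in terms of rank. Polynomial losses admit a polynomial saving.

Two questions remain open. First, we do not know whether $r^{1-o(1)}$ epochs can be forced with a condition number bounded by one fixed power of $r$. Second, for polynomial losses, the optimal exponent lies between the $1/2$ implied by [9] and the $2/3$ of Theorem 2.
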